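# Identification of regression models, up to projective maps, from the forecasts of affine invariant estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bierens (1987) chose the kernel of the Nadaraya-Watson estimator so that affine transformations of the regressors leave the estimate unchanged. This paper asks how much information an estimator with that property can discard. We consider i.i.d. data with at least two regressors. The regressors have a density that is positive exactly on an open set, and their joint distribution with the dependent variable has the same null sets as under independence. Take any Borel measurable affine invariant estimator, of any fixed sample size, whose forecasts vary with the forecast point. We show that the joint distribution of the dependent variables and of the out-of-sample forecasts from all subsamples identifies the data-generating process within this class, up to a recoding of the regressors that is projective on each connected component of the open set. The proof rests on a rigidity theorem in which neither the estimator nor the recoding is assumed continuous. A projectively invariant kernel estimator shows that "projective" cannot be replaced by "affine."

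## 1 Introduction

A conditional expectation does not depend on how the conditioning variables are coded. Bierens (1987, Section 5.1) turned this observation into a rule for choosing a kernel. His *linear translation invariance principle* requires an estimate of $g(x)=E(y_j\mid x_j=x)$ to stay the same when one affine map is applied to $x$ and to all the regressors $x_j\in R^k$. He met the requirement by building the sample variance matrix into the kernel.

An estimator that obeys this principle cannot tell a data-generating process from its affine images. What else can it fail to tell apart? One would expect the answer to depend heavily on the estimator. The principle sets no limit on how much of the data may be thrown away, and it allows discontinuous steps such as trimming, pretesting, and grid search. With a single regressor a great deal can indeed be lost. The average of the $y_j$ at the two design points adjacent to $x$ obeys the principle, and it is blind to every strictly monotone recoding.

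With two or more regressors the answer turns out to be nearly the same for all estimators. Suppose the data are i.i.d., the regressors have a density that is positive exactly on a connected open set, and the joint distribution of $(y_j,x_j)$ has the same null sets as the product of its marginals. Fix a sample size $n$, and use each subsample of size $n$ to forecast each remaining observation, as in cross-validation. We show that, unless the forecasts ignore the forecast point, their joint distribution with the $y_j$ determines the process, among those satisfying these conditions, up to one *projective* map
$$x\mapsto (Ax+q)/(b'x+c).$$
The typical nonaffine projective map is deflation by a regressor, $(x^{(1)},x^{(2)})\mapsto(x^{(1)}/x^{(2)},1/x^{(2)})$.

The closest earlier result is in combinatorial geometry. Goaoc et al. (2018, Theorem 4) consider two compactly supported distributions in the plane that charge no line and whose supports have interior points. They prove that the two are projectively equivalent if the orientations of sampled triangles have the same joint distribution. Their theorem needs no densities, but it concerns one particular statistic. Ours needs densities, and covers every nonconstant affine invariant statistic in every dimension $k\ge2$.

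The passage from equality of distributions to a recoding of the sample space is familiar from the theory of exchangeable arrays; see Hoover (1979) and Vershik (2002). The recoding obtained in that way is merely measurable, and this is the main difficulty. For smooth recodings, the Lie-Cartan classification of transformation groups leads one to expect projective maps; see Singer and Sternberg (1965). There are also maximality theorems for affine and projective groups viewed as abstract permutation groups; see Bogomolov and Rovinsky (2013) and Kaplan and Simon (2016). Neither theory applies to a map without derivatives that preserves a statistic only almost everywhere. We shall instead magnify thin slabs around hyperplanes and use the Borsuk-Ulam theorem.

In nonparametric statistics, Gordon and Olshen (1978), among others, study rules that are invariant under monotone transformations of each regressor. Biau et al. (2012) construct an affine invariant nearest-neighbor estimator, review this literature, and suggest looking for invariance under larger classes of nonlinear maps. Our results show how far that can go if affine invariance is kept.

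Section 2 proves the rigidity theorem. Section 3 derives the identification theorem and a consequence for the invariance principle. Section 4 constructs a projectively invariant kernel estimator and gives its limiting distribution. The lemmas are proved in the Appendix.

## 2 Rigidity of invariant statistics

### 2.1 Preliminaries

Throughout, $k\ge2$, and affine and projective maps are nonsingular. The *pole* of a projective map is the hyperplane on which its denominator vanishes; for an affine map it is empty. Maps act on tuples of points componentwise. Unless another measure is named, "null" and "a.e." refer to Lebesgue measure $\lambda$. We often write a point of $R^k$ as $(a,t)$, with $a\in R^{k-1}$ and $t\in R$. The open unit ball of $R^k$ is denoted by $B$.

**Definition 2.1.1.** An *invariant statistic* is a vector-valued Borel function $F$ on $(R^k)^{n+1}$ such that $F\circ L=F$ for every affine map $L$.

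**Definition 2.1.2.** Let $U$ and $U^*$ be nonempty open subsets of $R^k$. A *recoding* $T:U\to U^*$ is a Borel bijection between Borel subsets of full measure in $U$ and $U^*$, such that $T$ and $T^{-1}$ take null sets to null sets. It *preserves* $F$ if $F\circ T=F$ a.e. on $U^{n+1}$.

We may apply the arctangent to the components of $F$, and append the functions obtained by permuting its arguments. This does not change the recodings that preserve $F$. For a nonconstant statistic, the following assumption therefore costs nothing.

**Assumption 2.1.1.** The invariant statistic $F$ is bounded and not a.e. constant, and every permutation of its arguments permutes its components.

For bounded $F$, write $F_x(z)=F(x,z)$, where $z=(z_1,\dots,z_n)$. Invariance says that
$$F_{Lx}\circ L=F_x. \tag{2.1.1}$$
By convergence *on* a set $W\subset R^k$ we mean convergence in measure on bounded subsets of $W^n$. Since $F_x$ is a translate of $F_0$, the map $x\mapsto F_x$ is continuous for this convergence.

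Composition with a recoding respects this convergence, because it can be described by a.e. convergence of subsequences. If $T$ preserves $F$, then by Fubini's theorem
$$F_{Tx}\circ T=F_x\quad\text{a.e. on }U^n \tag{2.1.2}$$
for almost every $x\in U$. If $T$ is also a homeomorphism of $U$ onto $U^*$, continuity gives (2.1.2) for every $x\in U$.

**Definition 2.1.3.** An open set $W$ *locates* a point $x$ if $F_{p_j}\to F_x$ on $W$ implies $p_j\to x$.

In particular, $F_p=F_x$ a.e. on $W^n$ then implies $p=x$. If $W$ locates $x$, so does every larger open set, and $LW$ locates $Lx$ for every affine $L$.

**Lemma 2.1.1.** *Let $F$ be a bounded invariant statistic.*

(I) *Suppose $F$ depends on its first argument, that is, $F_p\ne F_q$ on a set of positive measure for some $p,q$. Then every open set locates each of its points.*

(II) *Under Assumption 2.1.1, every open ellipsoid locates all points in some neighborhood of its closure. Moreover, every truncated cone $\{(a,t):|a|<rt,\ t>1/r\}$, $r>0$, locates all points of $R^k$.*

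The *shear* by a function $f$ is the map $(a,t)\mapsto(a,t+f(a))$. In the next three lemmas, and in the arguments of Sections 2.2 and 2.3, Assumption 2.1.1 is in force.

**Lemma 2.1.2.** *If $f$ is continuous on $\{|a|<1\}$ and the shear by $f$ preserves $F$ on $B$, then $f$ is affine.*

**Lemma 2.1.3.** *Let $d\mu=J_0(a)\,da\,dt$ be a finite measure on $2B$, with $J_0>0$ a.e. Let $S_j$ be homeomorphic recodings, defined on neighborhoods of $\bar B$, that preserve $F$. Suppose that*

(I) *$|S_jx-x|\le1/4$ on $\bar B$;*

(II) *the $a$-component of $S_jx-x$ tends to zero uniformly on $\bar B$; and*

(III) *$\mu(S_jA)-\mu(A)\to0$ uniformly over Borel sets $A\subset B$.*

*Then a subsequence converges uniformly on $\bar B$ to the shear by an affine function.*

**Lemma 2.1.4.** *Suppose a nonaffine projective map preserves $F$ on a ball that misses its pole. Then it preserves $F$ on the open half-space that contains the ball and is bounded by the pole.*

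*Proofs.* See Appendix. ∎

We shall also use two classical results.

- *The Borsuk-Ulam theorem* (Deimling 1985, Section 4). Let $\Omega$ be a bounded, open, symmetric neighborhood of zero in $R^{k+1}$, and let $c:\partial\Omega\to R^k$ be continuous. Then $c(\ell)=c(-\ell)$ for some $\ell\in\partial\Omega$.
- *The local fundamental theorem of projective geometry* (Shiffman 1995). A continuous one-to-one map from a ball in $R^k$ into $R^k$, $k\ge2$, that takes collinear points to collinear points is projective.

### 2.2 The continuous case

Let $T:U\to U^*$ be a homeomorphic recoding that preserves $F$. We show that $T$ is projective near any given point. After an affine change of coordinates, that point is the origin and $3\bar B\subset U$. The main task is to show that $T$ takes hyperplane sections of $B$ into hyperplanes.

*Step 1: Magnifying a slab.* Let $Z=\{|a|\le2,\ |t|\le2\}$, and let $J$ be the density of the measure $A\mapsto\lambda(TA)$. It is positive a.e. and integrable on $Z$. Apply Lebesgue's differentiation theorem to the $L^1$-valued function $t\mapsto J(\cdot,t)$. For almost every $t_0\in(-1,1)$, the function $J_0=J(\cdot,t_0)$ is integrable and positive a.e. on $\{|a|\le2\}$, and
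$$\int_Z|J(a,t_0+\epsilon t)-J_0(a)|\,da\,dt\to0\quad\text{as }\epsilon\downarrow0. \tag{2.2.1}$$
Fix such a $t_0$, and put $T_\epsilon(a,t)=T(a,t_0+\epsilon t)$ for $0<\epsilon\le1/2$.

Fix also a vector $v\ne0$. The affine functions $\ell:R^k\to R$ form a space of dimension $k+1$, which we give a Euclidean norm. Let $E_\ell$ be the time-one map of the vector field $z\mapsto\ell(z)v$. It is affine, it moves points parallel to $v$, and $s\mapsto E_{s\ell}$ is a one-parameter group. Choose $\delta>0$ such that $E_\ell T(Z)\subset U^*$ for $|\ell|\le\delta$. For these $\ell$, the map
$$S_{\epsilon,\ell}=T_\epsilon^{-1}\circ E_\ell\circ T_\epsilon \tag{2.2.2}$$
is defined on $Z$ and preserves $F$. It has two further properties.

- As $\ell\to0$, the $a$-component of $S_{\epsilon,\ell}x-x$ tends to zero, uniformly in $\epsilon$ and $x\in Z$. This holds because $T^{-1}E_\ell T$ tends to the identity uniformly on $Z$.
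- It multiplies the measure $J(a,t_0+\epsilon t)\,da\,dt$ by the constant $\det E_\ell$, which tends to one as $\ell\to0$.

In view of (2.2.1), Lemma 2.1.3 applies to any sequence of the maps (2.2.2) along which $\epsilon\to0$, $\ell\to0$, and no point of $\bar B$ moves by more than $1/4$.

*Step 2: Counting dimensions.* There are $k+1$ parameters in $\ell$, but only $k$ in an affine shear. To exploit this, put
$$\rho_\epsilon(\ell)=\max_{|s|\le1}\ \max_{x\in\bar B}|S_{\epsilon,s\ell}x-x|,\qquad \Omega_\epsilon=\{\ell:|\ell|<\delta,\ \rho_\epsilon(\ell)<1/4\}. \tag{2.2.3}$$
The function $\rho_\epsilon$ is continuous and even, and vanishes at zero. Take affinely independent points $a^{(1)},\dots,a^{(k)}$ in $\{|a|<1\}$. Let $c_\epsilon(\ell)\in R^k$ list the $t$-components of the points $S_{\epsilon,\ell}(a^{(i)},0)$.

Let $\epsilon_j\downarrow0$. By the Borsuk-Ulam theorem there are $\ell_j\in\partial\Omega_{\epsilon_j}$ with
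$$c_{\epsilon_j}(\ell_j)=c_{\epsilon_j}(-\ell_j). \tag{2.2.4}$$
We claim that $\ell_j$ does not tend to zero.

Suppose it does. Then $\rho_{\epsilon_j}(\ell_j)=1/4$ for large $j$. Write $S_j^s=S_{\epsilon_j,s\ell_j}$, and let $s_j$ attain the maximum in (2.2.3). Changing the sign of $\ell_j$ if necessary, we have $0\le s_j\le1$. By Lemma 2.1.3, along a subsequence the four maps
$$S_j^1,\qquad S_j^{-1},\qquad S_j^{s_j},\qquad S_j^{2s_j-1}$$
converge uniformly on $\bar B$ to shears by affine functions $f_1,f_2,f_3,f_4$.

The first two maps are inverse to each other, so $f_2=-f_1$. By (2.2.4), also $f_2=f_1$. Hence both vanish. On $\frac14B$ we have $S_j^{2s_j-1}=S_j^{-1}\circ S_j^{s_j}\circ S_j^{s_j}$, with all intermediate points in $B$. Hence $f_4=2f_3$. But the maximum of $|f_3|$ over $|a|\le1$ is $1/4$, and that of $|f_4|$ is at most $1/4$. This contradiction proves the claim.

A subsequence of $(\ell_j)$ therefore has a limit $\ell_v\ne0$. For $|a|\le1$ and $|s|\le1$, the $t$-component of $T^{-1}E_{s\ell_j}T(a,t_0)$ is within $\epsilon_j/4$ of $t_0$. Writing $\Lambda=T(\{|a|<1,\ t=t_0\})$, we obtain in the limit
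$$E_{s\ell_v}\Lambda\subset T(U\cap\{t=t_0\})\quad\text{for }|s|\le1. \tag{2.2.5}$$

*Step 3: The surface $\Lambda$ is flat.* The set $\Lambda$ is relatively open in the right-hand side of (2.2.5). Hence, if $z_0\in\Lambda$ and $\ell_v(z_0)\ne0$, there is an $r>0$ such that
$$z+sv\in\Lambda\quad\text{whenever }z\in\Lambda,\ |z-z_0|<r,\ |s|<r. \tag{2.2.6}$$
If this held at one point $z_0$ for all the coordinate vectors $v=e_1,\dots,e_k$, then $\Lambda$ would contain a cube. That is impossible, since $T$ is a homeomorphism. Thus $\Lambda$ is covered by the sets $\{\ell_{e_i}=0\}$, each of which is a hyperplane or empty.

Now choose $v$ parallel to none of these hyperplanes. Then $\Lambda$ contains no segment in the direction $v$, so (2.2.6) forces $\ell_v=0$ on $\Lambda$. Hence $\Lambda$ lies in a single hyperplane.

*Step 4: Collinearity.* For almost every $t_0$, we have shown that any $k+1$ points of $B\cap\{t=t_0\}$ have affinely dependent images. By continuity this holds for every $t_0$, and by rotation for every hyperplane.

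Suppose three collinear points of $B$ had noncollinear images. We could add $k-2$ points of the open set $TB$ to these images to obtain $k+1$ affinely independent points. Their preimages would lie in a hyperplane, a contradiction. The local fundamental theorem of projective geometry now gives:

**Theorem 2.2.1.** *Under Assumption 2.1.1, a homeomorphic recoding that preserves $F$ is projective in a neighborhood of every point.*

### 2.3 The measurable case

Now let $T:U\to U^*$ be any recoding that preserves $F$.

*Step 1: Continuity off a closed null set.* Define
$$\Gamma=\{(x,x^*)\in U\times U^*: F_{x^*}\circ T=F_x\text{ a.e. on }U^n\}. \tag{2.3.1}$$
This set is closed in $U\times U^*$, and it contains $(x,Tx)$ for almost every $x$. Both $U$ and $U^*$ locate their points. So for pairs $(x_j,x_j^*)$ and $(x,x^*)$ in $\Gamma$, we have $x_j\to x$ if and only if $x_j^*\to x^*$. Thus $\Gamma$ is the graph of a homeomorphism between subsets $U_0\subset U$ and $U_0^*\subset U^*$ of full measure.

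These subsets are open. Indeed, let $(x,x^*)\in\Gamma$, and let $C\subset U^*$ be a compact neighborhood of $x^*$. There is an open neighborhood $V\subset U$ of $x$ such that $V\cap U_0$ is mapped into $C$. Since $U_0$ is dense in $U$ and $\Gamma$ is closed, $V\subset U_0$. The same argument applies to $U_0^*$.

The homeomorphism equals $T$ outside a null set. Being one-to-one, it takes that null set to a null set. It is therefore a recoding, and we replace $T$ by it. By Theorem 2.2.1, $T$ is locally projective on $U_0$.

It remains to show that the projective map does not change across $U\setminus U_0$. Let $U_1$ be a connected component of $U$. Let $P$ be a projective map, with pole $\Pi$, that agrees with $T$ on some ball in $U_1$. Let $W$ be the largest open subset of $U_1$ on which $T=P$ a.e.

*Step 2: Continuation away from the pole.* We claim that a component of $U_1\setminus\Pi$ that meets $W$ is contained in $W$. Otherwise there is an open ball $V\subset W$, with closure in that component, and a point $x_0\in\partial V\setminus W$.

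By Lemma 2.1.4, or by invariance if $P$ is affine, $P$ preserves $F$ on a neighborhood of $\bar V$. For almost every $x$ near $x_0$ we therefore have
$$F_{Tx}\circ P=F_x=F_{Px}\circ P\quad\text{a.e. on }V^n.$$
The ellipsoid $PV$ locates all points near $Px_0$. Hence $T=P$ a.e. near $x_0$, contrary to $x_0\notin W$.

*Step 3: Continuation across the pole.* Suppose $W\ne U_1$, and take $x_0\in U_1\cap\partial W$. By Step 2, $x_0\in\Pi$. Choose coordinates with $x_0=0$ and $\Pi=\{t=0\}$. Then $P$ is the map $(a,t)\mapsto(a/t,1/t)$ followed by an affine map.

The pole cuts a small ball about $x_0$ into two open halves. By Step 2 one of them, say $V^+\subset\{t>0\}$, lies in $W$. In the other half, choose a ball in $U_0$ on which $T$ equals a projective map $\tilde P$.

Let $L$ be an affine map close to the identity with $L\Pi=\Pi$. Then $L^*=PLP^{-1}$ is affine. For $x$ near the center of the chosen ball, (2.1.1) and (2.3.1) give
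$$F_{\tilde PLx}\circ P=F_{Lx}=F_x\circ L^{-1}=F_{\tilde Px}\circ P\circ L^{-1}=F_{L^*\tilde Px}\circ P \tag{2.3.2}$$
a.e. on $(V^+\cap LV^+)^n$. The set $P(V^+\cap LV^+)$ contains an affine image of a truncated cone, so it locates every point. Hence $\tilde PL=L^*\tilde P$. In other words, $Q=P^{-1}\tilde P$ commutes with all such $L$.

Take first for $L$ a dilation about a point of $\Pi$. Its fixed set in projective space consists of its center and the hyperplane at infinity, and $Q$ must preserve each. So $Q$ is affine and fixes $\Pi$ pointwise, that is, $Q(a,t)=(a+tb,ct)$. Commuting with $(a,t)\mapsto(a,st)$ forces $b=0$. Commuting with $(a,t)\mapsto(a+te,t)$, for small $e\ne0$, forces $c=1$.

Thus $\tilde P=P$. By Step 2 both halves of the ball lie in $W$, so $x_0\in W$, a contradiction. We have proved:

**Theorem 2.3.1.** *Let $k\ge2$, and let $F$ be an invariant statistic that is not a.e. constant. If a recoding $T:U\to U^*$ preserves $F$, then on each connected component of $U$ it is a.e. equal to one projective map.*

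Different components may carry different maps. Let $F$ indicate that $x_0$ is a weighted mean of $x_1,\dots,x_{k+1}$ with all weights above $1/(2k+2)$. Let $U$ consist of two balls of radius less than $1/(4k+4)$, with centers one unit apart. On $U^{k+2}$, the statistic vanishes unless all the points lie in the same ball. It is therefore preserved when one ball is rotated about its center and the other is left fixed.

## 3 Invariant estimators of regression functions

### 3.1 Identification

We consider the following data-generating processes.

**Assumption 3.1.1.** The pairs $(y_j,x_j)\in R\times R^k$, $j=1,2,\dots$, are i.i.d., with $k\ge2$. Moreover:

(I) $x_j$ has a density $h$ that is a.e. positive on an open set $U$ and zero outside it;

(II) the distribution of $(y_j,x_j)$ has the same null sets as the product of the distributions of $y_j$ and $x_j$.

Part (I) holds for every continuous density. Part (II) holds if the regression error has an everywhere positive conditional density. It also holds for binary $y_j$ with $0<g<1$. No moments are required.

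Fix $n$. An estimator is a real Borel function $\hat g(x)=G(x;y;z)$ of the point $x$, the dependent variables $y=(y_1,\dots,y_n)$, and the regressors $z=(x_1,\dots,x_n)$.

**Assumption 3.1.2.**

(I) $G(Lx;y;Lz)=G(x;y;z)$ for all $x,y,z$ and all affine $L$.

(II) $\hat g(x_{n+1})\ne\hat g(x_{n+2})$ with positive probability.

Part (I) is Bierens's principle. Part (II) only excludes estimators, such as the sample mean, that forecast the same value everywhere. For distinct indices $j_0,\dots,j_n$, define the out-of-sample forecast
$$\hat y(j_0\mid j_1,\dots,j_n)=G(x_{j_0};\,y_{j_1},\dots,y_{j_n};\,x_{j_1},\dots,x_{j_n}). \tag{3.1.1}$$
The *forecast record* is the collection of all the $y_j$ and all the forecasts (3.1.1). The regressors themselves are not part of it.

Suppose that a second process $(y_j^*,x_j^*)$ satisfies Assumption 3.1.1, with open set $U^*$, and that its forecast record has the same distribution. We construct a recoding that links the two processes.

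Draw a record from the common distribution. Then draw the two sequences independently from their conditional distributions given that record. In this coupling $y_j^*=y_j$, and all the forecasts agree. A finite permutation of the indices acts compatibly on the sequences and on the record, and preserves their distributions. The triples $(y_j,x_j,x_j^*)$ are therefore exchangeable.

By de Finetti's theorem, they are i.i.d. conditionally on a random distribution $\pi$. By the strong law of large numbers, the $(y,x)$ and $(y,x^*)$ marginals of $\pi$ are the two given distributions, with probability one. We can therefore fix one $\pi$ with these marginals under which
$$G(x;y;z)=G(x^*;y;z^*)\quad\text{with probability one.} \tag{3.1.2}$$
Here $(x,x^*)$ comes from one draw from $\pi$, and $(y,z,z^*)$ from $n$ further independent draws.

Let $\Gamma$ be the Borel set of pairs $(x,x^*)\in U\times U^*$ for which the equality in (3.1.2) holds for $\pi^n$-almost all $(y,z,z^*)$. It has probability one under $\pi$. Suppose $(x,p)$ and $(x,q)$ both belong to $\Gamma$. By Assumption 3.1.1, for almost every $y$ under the distribution of the dependent variables,
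$$G(p;y;\cdot)=G(q;y;\cdot)\quad\text{a.e. on }(U^*)^n.$$
By Assumption 3.1.2, the invariant statistic $\arctan G(\cdot\,;y;\cdot)$ depends on its first argument for a set of $y$ of positive probability. Lemma 2.1.1(I) then gives $p=q$. The same reasoning applies with the two processes interchanged.

Hence $\Gamma$ is the graph of a bijection $T$. By the Lusin-Souslin theorem, $T$ is a Borel map between Borel sets. It carries the distribution of $x_j$ to that of $x_j^*$, so it is a recoding.

Finally, (3.1.2) and Assumption 3.1.1(II) show that $T$ preserves $G(\cdot\,;y;\cdot)$ for almost every $y$. We choose such a $y$ for which this statistic is not a.e. constant, and apply Theorem 2.3.1. This gives the main result.

**Theorem 3.1.1.** *Let two processes $(y_j,x_j)$ and $(y_j^*,x_j^*)$ satisfy Assumption 3.1.1, and let the estimator satisfy Assumption 3.1.2 under the first. If the two forecast records have the same distribution, then*
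$$(y_j^*,x_j^*)\ \text{ is distributed as }\ (y_j,Tx_j) \tag{3.1.3}$$
*for a recoding $T$ that is projective on each connected component of $U$. If $U$ is connected, $T$ is a single projective map.*

When $E|y_j|<\infty$, the two regression functions accordingly satisfy $g^*\circ T=g$ a.e. on $U$.

A nonconstant invariant statistic depends on at least one of its arguments, which we may list first. Taking the $y_j$ to be constant, we obtain a statement about the regressors alone.

**Corollary 3.1.1.** *Let $k\ge2$, and let $F$ be a real invariant statistic that is not a.e. constant. Let $(x_j)$ and $(x_j^*)$ be i.i.d. sequences with continuous densities $h$ and $h^*$, where $\{h>0\}$ is connected. Suppose the arrays $F(x_{j_0},\dots,x_{j_n})$ and $F(x^*_{j_0},\dots,x^*_{j_n})$, taken over all distinct indices, have the same distribution. Then $x_j^*$ is distributed as a projective image of $x_j$.*

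Thus one bit per subsample is enough, whichever nonconstant invariant bit is recorded. Note that these results concern the distribution of the whole array. They give no rate at which the process could be recovered from a finite part of it.

### 3.2 The reach of the invariance principle

The argument for Bierens's principle applies equally to nonlinear recodings. One might wish, for example, that an estimate did not depend on whether a regressor enters in levels or in logarithms. Applying Theorem 2.3.1 for each fixed $y$ shows what this would cost.

**Corollary 3.2.1.** *Let $k\ge2$, and let $G$ satisfy Assumption 3.1.2(I). Let $T$ be a recoding of a connected open set that is not a.e. equal to a projective map. If $T$ preserves $G(\cdot\,;y;\cdot)$ for every $y$, then $G(x;y;z)$ is a.e. a function of $y$ alone. Consequently, for i.i.d. data with a joint density and $Ey_j^2<\infty$,*
$$E[\hat g(x_{n+1})-g(x_{n+1})]^2\ge\operatorname{var}[g(x_{n+1})]. \tag{3.2.1}$$

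The inequality holds because the forecast is then independent of $x_{n+1}$. A Box-Cox transformation of one regressor, with any power other than one, bends straight lines. The corollary therefore applies to it, at every sample size.

## 4 How to choose a projectively invariant kernel

### 4.1 The choice of the kernel

We now show that the projective ambiguity in Theorem 3.1.1 occurs for a useful estimator. Write $\xi(x)=(1,x')'$ and $\xi_j=\xi(x_j)$. Let $\hat\Sigma$ be Tyler's (1987) scatter matrix, the positive definite solution of
$$\hat\Sigma=\frac{k+1}{n}\sum_{j=1}^n\frac{\xi_j\xi_j'}{\xi_j'\hat\Sigma^{-1}\xi_j},\qquad\det\hat\Sigma=1. \tag{4.1.1}$$
The use of this matrix for projective standardization is taken from Kent and Mardia (2012).

For i.i.d. vectors with a density, Tyler shows that the solution exists and is unique with probability one for large $n$. He also shows that
$$\hat\Sigma-\Sigma=O_p(n^{-1/2}), \tag{4.1.2}$$
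where $\Sigma$ solves the population version of (4.1.1). These results apply whenever $x_j$ has a density. Indeed, multiplying the $\xi_j$ by independent normal scalars gives them a density and leaves (4.1.1) unchanged.

Let $D_\Sigma(x,z)$ be the squared sine of the angle between $\xi(x)$ and $\xi(z)$ in the inner product defined by $\Sigma^{-1}$. Let $K(w)=\eta(|w|^2)$ be one of Bierens's kernels of even order $m$:
$$\eta(s)=\sum_{i=1}^{m/2}\frac{\theta_i\exp(-s/2\sigma_i^2)}{(2\pi)^{k/2}|\sigma_i|^k},\qquad \sum_i\theta_i=1,\qquad \sum_i\theta_i\sigma_i^{2l}=0\quad(0<l<m/2).$$
With window width $\gamma_n$, define
$$\tilde g(x)=\frac{\sum_{j=1}^ny_j\,\eta[D_{\hat\Sigma}(x,x_j)/\gamma_n^2]}{\sum_{j=1}^n\eta[D_{\hat\Sigma}(x,x_j)/\gamma_n^2]}. \tag{4.1.3}$$
If the denominator vanishes, or if (4.1.1) has no unique solution, use the mean of the $y_j$.

A projective map replaces each $\xi(x)$ by a nonzero multiple of $M\xi(x)$, for one matrix $M$ with $|\det M|=1$. It therefore replaces $\hat\Sigma$ by $M\hat\Sigma M'$ and leaves the squared sines unchanged. Hence $\tilde g(x)$ is invariant under every projective map whose pole contains none of $x,x_1,\dots,x_n$.

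### 4.2 Asymptotic normality

**Assumption 4.2.1.** The data are i.i.d., $E|y_j|<\infty$, and $x_j$ has a density $h$ with $h(x)>0$. Put $u_j=y_j-g(x_j)$. In a neighborhood of $x$:

(I) $h$ and $g$ are $m$ times continuously differentiable;

(II) $\sigma_u^2(z)=E(u_j^2\mid x_j=z)$ is continuous; and

(III) $E(|u_j|^{2+\delta}\mid x_j=z)$ is bounded for some $\delta>0$.

Choose $M$ with $M'M=\Sigma^{-1}$ and with $M\xi(x)$ on the first coordinate axis. Let $w(z)$ consist of the last $k$ coordinates of $\pm M\xi(z)/|M\xi(z)|$, where the sign makes the first coordinate nonnegative. Then $D_\Sigma(x,z)=|w(z)|^2$.

The map $w$ is one-to-one off a hyperplane, and it takes a neighborhood of $x$ diffeomorphically onto a neighborhood of zero. Its absolute Jacobian at $x$ is $|M\xi(x)|^{-k-1}$. So the density of $w_j=w(x_j)$ at zero is
$$h_0(x)=h(x)\,[\xi(x)'\Sigma^{-1}\xi(x)]^{(k+1)/2}. \tag{4.2.1}$$

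With $\Sigma$ in place of $\hat\Sigma$, (4.1.3) becomes the ordinary Nadaraya-Watson estimate $\bar g$ at zero from the data $(y_j,w_j)$. Take $\gamma_n=cn^{-1/(2m+k)}$, with $c>0$. Observations with $w_j$ outside a fixed neighborhood of zero have weights $O[\exp(-C\gamma_n^{-2})]$ for some $C>0$, and are negligible. Inside a small enough neighborhood, the smoothness and moment conditions of Bierens (1987, Corollary 2.2.3) hold. That result gives
$$n^{m/(2m+k)}[\bar g-g(x)]\to N\Big(c^m\beta(x),\ c^{-k}\frac{\sigma_u^2(x)}{h_0(x)}\int K(w)^2dw\Big) \tag{4.2.2}$$
in distribution, for a constant $\beta(x)$.

It remains to replace $\Sigma$ by $\hat\Sigma$, and here we follow Bierens's treatment of the sample variance matrix. Suppose $(1+\epsilon)^{-1}\Sigma\le\hat\Sigma\le(1+\epsilon)\Sigma$, with $\epsilon\le1$. A squared sine is a squared area divided by two squared lengths. Hence $D_{\hat\Sigma}$ lies between $(1+\epsilon)^{-4}D_\Sigma$ and $(1+\epsilon)^4D_\Sigma$. By the mean value theorem, the $j$th weight changes by at most $C\epsilon\exp[-|w_j|^2/(C\gamma_n^2)]$, for some constant $C$. Moreover,
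$$E\,(1+|y_j|)\exp[-|w_j|^2/(C\gamma_n^2)]=O(\gamma_n^k).$$
By (4.1.2), the numerator and the denominator of (4.1.3), each divided by $n\gamma_n^k$, therefore change by $O_p(n^{-1/2})$. The normalized denominator tends in probability to $h_0(x)>0$. So $\tilde g(x)-\bar g=O_p(n^{-1/2})$, and we have:

**Theorem 4.2.1.** *Under Assumption 4.2.1, with $\gamma_n=cn^{-1/(2m+k)}$, the limit (4.2.2) holds with the projectively invariant estimator $\tilde g(x)$ in place of $\bar g$.*

Thus invariance under deflation is available at the usual rate of convergence, without moment conditions on the regressors.

Finally, take standard normal regressors, a nonconstant linear $g$, and independent normal errors. By Theorem 4.2.1, $\tilde g$ is consistent at every point, so it satisfies Assumption 3.1.2 for large $n$. For any nonaffine projective $P$, the processes $(y_j,x_j)$ and $(y_j,Px_j)$ satisfy Assumption 3.1.1 and have the same forecast record with probability one. But $Px_j$ has no finite mean, so it is not distributed as an affine image of $x_j$. The word "projective" in Theorem 3.1.1 therefore cannot be replaced by "affine."

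## Appendix

**Proof of Lemma 2.1.1.** We begin with an argument of the kind introduced by Mautner (1957). Let $C$ be a closed ball contained in an open ball $V$. We claim:
$$\text{if }V\text{ does not locate }p,\text{ then }x\mapsto F_x|_{C^n}\text{ is constant near }p. \tag{A.1}$$
Indeed, there are then points $p_j$ with $|p_j-p|\ge\delta>0$ and $F_{p_j}\to F_p$ on $V$. For $v\in R^k$, put
$$L_jz=z+v\,\frac{(z-p_j)'(p-p_j)}{|p-p_j|^2}.$$
Then $L_jp_j=p_j$, $L_jp=p+v$, and $|L_jz-z|\le|v|(1+|z-p|/\delta)$. For small $v$, the determinants of all the $L_j$ lie in $[1/2,2]$, and $L_j^{-1}C\subset V$. Hence
$$F_{p_j}-F_{p+v}=(F_{p_j}-F_p)\circ L_j^{-1}\to0\quad\text{on }C.$$
So $F_{p+v}=F_p$ a.e. on $C^n$, which proves (A.1).

*Part (I).* Choose $C$ such that $x\mapsto F_x|_{C^n}$ is not constant. It fails to be locally constant at some $p$, so an open ball $V\supset C$ locates $p$. Given a point $x$ of an open set $W$, there is a similarity that takes $p$ to $x$ and $V$ into $W$. Hence $W$ locates $x$.

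*Part (II).* We first show that some open ball $V$ locates a point $p\notin\bar V$. Suppose not. By (A.1), for every closed ball $C$ the map $x\mapsto F_x|_{C^n}$ is locally constant outside $C$. Since $k\ge2$, it is constant there. By invariance, the same holds for ellipsoids.

Fix a unit vector $e$. If $e'x>e'z_i>e'\tilde x$ for all $i$, then some ellipsoid with rational coefficients contains the $z_i$ and excludes $x$ and $\tilde x$. Hence $F(x,z)=F(\tilde x,z)$ for almost all such $(x,\tilde x,z)$. By Assumption 2.1.1, the same is true in every argument. In words, the highest point may be moved below all the others without changing $F$.

Let $O=\{e'x_0>\dots>e'x_n\}$. Take two tuples in $O$, the second lying entirely below the first. Replace the points of the first by those of the second, one at a time, starting from the top. This shows that $F$ has the same value at both, for almost every such pair. Thus $F$ is a.e. constant on $O\cap\{e'x_n>s\}$ for every $s$, and so on $O$. As $e$ and the ordering vary, these open sets cover the connected set of tuples of distinct points. Hence $F$ is a.e. constant, a contradiction.

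By invariance, there is therefore a $\theta>1$ such that any ball of radius $r$ locates the points at distance $\theta r$ from its center. It follows that $B$ locates all points of $\theta B$. This gives the statement on ellipsoids.

For the cone, take an affine image of the pair $(V,p)$ with $p=0$ and $\bar V\subset\{|a|<rt/2\}$. For any $x$ and $s>0$, the set $x+sV$ locates $x$. It lies in the truncated cone when $s$ is large. ∎

**Proof of Lemma 2.1.2.** Write $S_f$ for the shear by $f$. For an open set $D\subset R^{k-1}$, let $\mathcal S(D)$ consist of the continuous functions $f$ such that $S_{\sigma f}$ preserves $F$ on $D\times R$ for all real $\sigma$.

This is a vector space. It contains the affine functions and is covariant under affine changes of $a$. It is also closed under locally uniform limits, because shears preserve $\lambda$ and $F$ can be approximated in $L^1_{\rm loc}$ by continuous functions.

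*Step 1: The given $f$ belongs to $\mathcal S(D)$ for $D=\{|a|<r\}$, $r<1$.* For some $\tau>0$, $S_f$ preserves $F$ on $D\times(-\tau,\tau)$. Rescaling $t$ shows that $S_{sf}$ preserves $F$ on $D\times(-s\tau,s\tau)$ for all $s>0$. Given $\sigma$ and a bounded part of $D\times R$, take $s$ large. Then, for almost all tuples in that part,
$$F=F\circ S_{(s+\sigma)f}=F\circ S_{sf}\circ S_{\sigma f}=F\circ S_{\sigma f}.$$

*Step 2: Reduction to a parabola.* Suppose $f$ is not affine. Its mollifications are locally uniform limits of linear combinations of its translates. So, on some ball $D$, the space $\mathcal S(D)$ contains a smooth $\tilde f$ with nonzero Hessian at a point $a_0$. Letting $r\to0$ in
$$r^{-2}[\tilde f(a_0+ra)-\tilde f(a_0)-ra'\nabla\tilde f(a_0)]$$
gives a nonzero quadratic form in $\mathcal S(R^{k-1})$. Choose a first coordinate axis on which this form does not vanish, and scale the other coordinates to zero. This shows that $\alpha^2\in\mathcal S(R^{k-1})$, where $\alpha$ denotes the first coordinate of $a$.

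*Step 3: Brackets.* The following computation is of the classical Lie-Cartan type. Let $\mathcal L$ consist of the smooth vector fields $X$ on $R^k$ such that
$$\sum_{i=0}^nX(x_i)'\nabla_iF=0 \tag{A.2}$$
in the sense of distributions. It is a Lie algebra, stable under linear changes of coordinates. It contains the affine fields and, by Step 2, the field $\alpha^2\partial_t$.

For a homogeneous polynomial $p(\alpha,t)$, put $X_p=p_\alpha\partial_t-p_t\partial_\alpha$. The group $SL_2(R)$ acts irreducibly on the polynomials of a given degree. So if $\mathcal L$ contains $X_p$ for one nonzero $p$ of degree $d$, it does so for all $p$ of that degree. This is the case for $d=3$.

The bracket of $X_{\alpha^d}$ and $X_{t^3}$ is a nonzero multiple of $X_{\alpha^{d-1}t^2}$, whose polynomial has degree $d+1$. By induction, $\alpha^d\partial_t\in\mathcal L$ for every $d\ge0$.

For $d=0,\dots,n$, the equations (A.2) now form a Vandermonde system. Hence $\partial F/\partial t_i=0$ for all $i$, on the open set where $\alpha_0,\dots,\alpha_n$ are distinct. By linear invariance, $v'\nabla_iF=0$ wherever the numbers $e'x_0,\dots,e'x_n$ are distinct, provided $e'v=0$. Near any tuple of distinct points, the admissible $v$ span $R^k$. Thus $F$ is a.e. constant, a contradiction. ∎

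**Proof of Lemma 2.1.3.** By condition (III), for every positive integer $r$,
$$\int_{B^r}\varphi\circ S_j\,d\mu^r-\int_{(S_jB)^r}\varphi\,d\mu^r\to0 \tag{A.3}$$
uniformly over Borel functions with $|\varphi|\le1$. For $W\subset2B$, put $d_W(p,q)=\int_{W^n}|F_p-F_q|\,d\mu^n$. Then (2.1.2) and (A.3) give
$$d_{S_jB}(S_jp,S_jq)-d_B(p,q)\to0\quad\text{uniformly in }p,q\in\bar B. \tag{A.4}$$

*Step 1: Compactness in the interior.* Consider any subsequence along which $p_j\to p$ and $q_j\to q$ in $\bar B$, while $S_jp_j\to p^*$ and $S_jq_j\to q^*$. We make three observations.

(a) If $p^*=q^*$, then $p=q$. Indeed, $d_{2B}(S_jp_j,S_jq_j)\to0$, so $d_B(p,q)=0$ by (A.4), and $B$ locates $p$.

(b) If $p\in B$, then $S_jB$ contains a fixed ball $W$ about $p^*$ for all large $j$. Indeed, by (a) the boundaries $S_j(\partial B)$ eventually stay away from $p^*$. A ball that meets $S_jB$ and misses its boundary is contained in it.

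(c) If $p=q\in B$, then $p^*=q^*$. Indeed, (b) and (A.4) give $d_W(p^*,q^*)\le d_B(p,q)=0$, and $W$ locates $p^*$.

By (c), the $S_j$ are equicontinuous at every point of $B$. Pass to a subsequence that converges locally uniformly on $B$ to a map $S$. It is continuous, and one-to-one by (a). By condition (II), it has the form $S(a,t)=(a,\tau(a,t))$. In particular, $\tau$ is strictly monotone in $t$.

*Step 2: The limit is a shear.* Fix $p\in B$, and take the ball $W$ about $Sp$ given by (b). For continuous $\varphi$ supported in $W$, (A.3) yields $\int_B\varphi\circ S\,d\mu=\int\varphi\,d\mu$. Hence $\mu(SA)=\mu(A)$ for compact sets $A$ near $p$. For small boxes $A=D\times[t_1,t_2]$, this says that
$$\int_DJ_0(a)\,|\tau(a,t_2)-\tau(a,t_1)|\,da=(t_2-t_1)\int_DJ_0(a)\,da.$$
Since $J_0>0$ a.e. and $\tau$ is continuous, $\tau(a,t)=\pm t+f(a)$ with $f$ continuous. The sign is constant by continuity, and positive by condition (I).

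*Step 3: The shear is affine.* For every bounded Borel function $\varphi$,
$$\varphi\circ S_j\to\varphi\circ S\quad\text{in }L^1(B^r,\mu^r). \tag{A.5}$$
This is clear for continuous $\varphi$. It follows in general by approximation in $L^1(\mu^r)$, using (A.3) and the fact that $S$ preserves $\mu$. Taking $\varphi=F$ shows that $S$ preserves $F$. By Lemma 2.1.2, $f$ is affine, so $S$ extends to an affine map of $R^k$.

*Step 4: Convergence up to the boundary.* Along any further subsequence, let $p_j\to p$ in $\bar B$ and $S_jp_j\to p^*$. By (A.3) and (A.5), with convergence on $B$,
$$F_p=\lim F_{p_j}=\lim F_{S_jp_j}\circ S_j=F_{p^*}\circ S=F_{S^{-1}p^*}.$$
Since $B$ locates $p$, we get $p^*=Sp$. The convergence is therefore uniform on $\bar B$. ∎

**Proof of Lemma 2.1.4.** Center the ball at the origin. Up to an affine map applied afterward, the projective map is $Q_b(x)=x/(1+b'x)$. We have
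$$Q_{sb}(x)=s^{-1}Q_b(sx),\qquad Q_b\circ Q_{sb}=Q_{(1+s)b}. \tag{A.6}$$
For all small $s$, the first identity shows that $Q_{(1+s)b}$ preserves $F$ on the ball of half the radius. The second then shows that $Q_{sb}$ does so too. Conjugating by dilations, we find that on any given bounded set, $Q_{sb}$ preserves $F$ for all sufficiently small $s$.

Let $C$ be a compact subset of $\{1+b'x>0\}$. The sets $Q_{sb}C$, $0\le s\le1$, are uniformly bounded. Writing $Q_b$ as the $N$-fold iterate of $Q_{b/N}$, with $N$ large, shows that $Q_b$ preserves $F$ on $C$. ∎

## References

Biau, G., L. Devroye, V. Dujmović, and A. Krzyżak, 2012, An affine invariant $k$-nearest neighbor regression estimate, *J. Mult. Anal.* **112**, 24-34.

Bierens, H. J., 1987, Kernel estimators of regression functions, in T. F. Bewley (ed.), *Advances in econometrics: Fifth World Congress*, Vol. I, Cambridge University Press, Cambridge, 99-144.

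Bogomolov, F., and M. Rovinsky, 2013, Collineation group as a subgroup of the symmetric group, *Cent. Eur. J. Math.* **11**, 17-26.

Deimling, K., 1985, *Nonlinear functional analysis*, Springer-Verlag, Berlin.

Goaoc, X., A. Hubard, R. de Joannis de Verclos, J.-S. Sereni, and J. Volec, 2018, Limits of order types, arXiv:1811.02236.

Gordon, L., and R. A. Olshen, 1978, Asymptotically efficient solutions to the classification problem, *Ann. Statist.* **6**, 515-33.

Hoover, D. N., 1979, Relations on probability spaces and arrays of random variables, preprint, Institute for Advanced Study, Princeton.

Kaplan, I., and P. Simon, 2016, The affine and projective groups are maximal, *Trans. Amer. Math. Soc.* **368**, 5229-45.

Kent, J. T., and K. V. Mardia, 2012, A geometric approach to projective shape and the cross ratio, *Biometrika* **99**, 833-49.

Mautner, F. I., 1957, Geodesic flows on symmetric Riemann spaces, *Ann. Math.* **65**, 416-31.

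Shiffman, B., 1995, Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball, *Enseign. Math.* **41**, 201-15.

Singer, I. M., and S. Sternberg, 1965, The infinite groups of Lie and Cartan, Part I, *J. Analyse Math.* **15**, 1-114.

Tyler, D. E., 1987, A distribution-free $M$-estimator of multivariate scatter, *Ann. Statist.* **15**, 234-51.

Vershik, A. M., 2002, Classification of measurable functions of several variables and invariantly distributed random matrices, *Funct. Anal. Appl.* **36**, 93-105.
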